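# Direct mappings from nonparametric regression with unknown design to truncated Gaussian location problems: sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression on $[0,1]^d$ with standard Gaussian errors and random predictors. The density $h$ of the predictors is unknown, is bounded away from $0$ and $\infty$, and has Hölder smoothness $\gamma\ge0$. The regression function lies in a Fourier or wavelet ellipsoid of smoothness $\alpha>d/2$. We ask when a map that does not use $h$ can convert the data, with vanishing total variation error, into a Gaussian location problem truncated late enough that the discarded signal is negligible.

For $\gamma>d/4$ and the truncation used by Brown and Zhao, this is possible if and only if $\alpha/d>(1+\sqrt{17})/8$ or $\gamma(4\alpha+d)>d^2$. For $\gamma\le d/4$, which includes densities with no smoothness at all, a weighted truncation can be produced if and only if $\alpha/d>(1+\sqrt{17})/8$. In one dimension with $\alpha=\gamma$, the earlier requirement $\alpha>(1+\sqrt5)/4$ falls to $\alpha>1/2$. The maps are explicit.

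*Key words:* Nonparametric regression; Unknown design; Asymptotic equivalence; Fourier series; Wavelet.

## 1 Introduction

Procedures for nonparametric regression are often designed in a Gaussian sequence model and then carried over to regression data. Asymptotic equivalence justifies this for all bounded losses at once. The first result of this kind is due to Brown and Low (1996). Random designs were treated by Brown, Cai, Low and Zhang (2002) on the interval, by Reiß (2008) on the cube, and by Kroll (2025) on the sphere. The last two papers require smoothness $\alpha>d/2$, and Brown and Zhang (1998) showed that equivalence can fail at $\alpha=1/2$, $d=1$. In all of these the design distribution is known.

In practice the design density $h$ is unknown. The covariance of the sequence model depends on $h$, so the statistician must generate Gaussian variables whose covariance is not available. Brown and Zhao, referred to below as BZ, proved that the first $m$ coordinates can nevertheless be generated, with $m$ so large that the remaining signal is negligible. Their main theorem for unknown design (Theorem 5.3) concerns $d=1$ and $h$ of Hölder smoothness $\gamma$. It requires
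$$\gamma>\frac12,\qquad \alpha>\frac12+\frac1{4\gamma},\tag{1}$$
and also $\alpha>1$ for wavelet bases. Thus the smoothness demanded of $h$ tends to infinity as $\alpha\downarrow1/2$. We know of no later improvement of (1), and of no necessary condition involving $\gamma$.

Our goal is the exact condition. Assume that $\alpha>d/2$ and that $h$ is bounded away from $0$ and $\infty$. Put $a=\alpha/d$ and $b=\gamma/d$. For $b>1/4$ we show that the map sought by BZ exists if and only if
$$a>a_*:=\frac{1+\sqrt{17}}8=0.640\ldots\qquad\text{or}\qquad b>\frac1{4a+1}.\tag{2}$$
In particular $\gamma\ge d/3$ suffices for every $\alpha>d/2$, for Fourier and wavelet bases alike.

For $0\le b\le1/4$ we truncate instead by projection in $L_2(h)$. Condition (2), which now reduces to $a>a_*$, is again necessary and sufficient. So above $a_*$ no smoothness of the design is needed. For $1/2<a\le a_*$ some smoothness is indispensable, although none is needed when $h$ is known. We do not determine the threshold for the BZ truncation when $0<b\le1/4$.

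After a pilot estimate has been subtracted, the map has three steps.

(i) Compute the coefficients of the responses in a multiresolution basis that is orthonormal for the observed design. These are asymptotically independent of the design points.

(ii) Reassemble the coefficients, from coarse to fine, in the corresponding basis for the true density. This basis is unknown. However, an unknown linear map followed by a little Gaussian noise can be simulated almost exactly from the design points.

(iii) Project the result on the first $m$ basis functions.

Step (ii) explains (2). Let $D=n^{1/(2a+1)}$, the number of coefficients that can be estimated. A relative disturbance $\rho$ of these coefficients costs $\rho\sqrt D$. Following $h$ down to $K$ cells disturbs them by about $K/n$, and shielding them from all finer cells disturbs them by $K^{-b}$. Section 6 shows that no map avoids the resulting threshold.

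Several ingredients come from earlier work. Step (i) is a local form of the empirical orthogonalizations of Brown, Cai, Low and Zhang (2002) and Reiß (2008), in spaces like those of Alpert (1993). The use of the pilot follows Nussbaum (1996), and adding a little Gaussian noise is part of the BZ map. Sampling from the positive part of a signed kernel is the method of Lou, Bresler and Pananjady (2024). We combine it with Taylor expansion over independent subsamples, as used for functionals by Koltchinskii and Li (2023). Bounding deficiencies from below through a Bayes problem follows Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). The new parts are the recursion in (ii) and the statistic in Section 6.

Two other treatments are related. Carter (2007) allows an unknown error variance, and places an estimated variance in the Gaussian model. Our target has the true covariance. Jirak, Meister and Rohde (2026) prove equivalence for additive regression with a known density that need not be smooth, and discuss unknown densities in a remark.

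## 2 Formulations

### 2.1 Regression

We observe $\mathbf R_n=\{(X_i,Y_i):i\le n\}$, where
$$Y_i=f(X_i)+\epsilon_i .$$
The $X_i$ have density $h$ on $[0,1]^d$, the $\epsilon_i$ are standard normal, and all these variables are independent. Write $\|\cdot\|$ for the norm of $L_2[0,1]^d$, and $\langle v,w\rangle_h=\int vwh$ for the inner product of $L_2(h)$.

Let $\{\varphi_i\}$ be an orthonormal basis of $L_2[0,1]^d$. Let $S_m$ be the span of its first $m$ elements, $P_m$ the orthogonal projection on $S_m$, and $\theta_i=\int f\varphi_i$. Fix known constants $B>0$, $\lambda>1$, $\alpha>d/2$ and $\gamma\ge0$. The parameter sets are
$$\mathscr F=\Big\{f:\|f\|_{(a)}^2:=\sum i^{2a}\theta_i^2\le B\Big\},\qquad \mathscr H_\gamma=\{\text{densities }h:\lambda^{-1}\le h\le\lambda,\ \|h-1\|_{C^\gamma}\le B\}.$$
For $\gamma=0$ the Hölder restriction is omitted.

### 2.2 Bases

The basis is any one of the following:

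* the tensor cosine or sine-cosine basis, ordered by largest frequency;
* a periodized tensor wavelet basis, ordered by level starting from level $0$, generated by the Haar wavelet or by a compactly supported Hölder continuous father wavelet.

Call a finite dimensional space $\mathcal P$ of bounded functions on $[0,1)^d$ *refinable* if the restrictions of its elements to the $2^d$ dyadic subcubes belong to $\mathcal P$ after rescaling. Put $J_j=2^{jd}$. Let $\Pi_j$ be the $L_2$ projection on the functions that are rescaled elements of $\mathcal P$ on each dyadic cube of side $2^{-j}$. Let $\omega(v,t)=\sup_{|x|\le t}\|v(\cdot+x)-v\|_{L_2(\mathbb R^d)}$, with $v$ extended by zero.

We use only the following standard properties. Proofs omitted in Sections 2 to 5 are given in Section 7.

**Lemma 2.1** *Each of the above bases satisfies:*

*(B1) $\sum_{i\le J}\varphi_i^2\le CJ$ for all $J$.*

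*(B2) For every $q>0$ there is a refinable $\mathcal P$ with $\|v-\Pi_jv\|\le C(J/J_j)^q\|v\|$ for all $j$, $J$ and $v\in S_J$.*

*(B3) $\omega(\varphi_i,t)\le C(ti^{1/d})^{s}$ for some $s>0$, and $\|v-P_mv\|\le C\omega(v,m^{-1/d})$ for all $v\in L_2$.*

By (B1), the series of every $f\in\mathscr F$ converges uniformly.

### 2.3 The location problem and its truncations

Let $dZ=f\,dx+(nh)^{-1/2}d\mathbb W$, where $\mathbb W$ is a Brownian sheet. The infinite dimensional location problem of BZ has observation $\mathbf Z_n=\{\int\varphi_i\,dZ:i\ge1\}$. Quadratic variation recovers $h$ from $\mathbf Z_n$, so a map that does not use $h$ can only aim at a truncation.

With $\Phi=(\varphi_1,\dots,\varphi_m)'$, define $M=\int\Phi\Phi'/h$ and $G=\int\Phi\Phi'h$. The *plain* and *weighted* truncations are
$$\mathbf Z_n^{(m)}\sim\mathcal N(\theta^{(m)},M/n),\qquad \mathbf Z_n^{[m]}\sim\mathcal N(\theta^{(m)},G^{-1}/n),$$
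where $\theta^{(m)}=(\theta_1,\dots,\theta_m)'$. The plain truncation consists of the first $m$ coordinates of $\mathbf Z_n$, and is the target in BZ. For $f\in S_m$ the weighted truncation is the weighted least squares estimate from $\mathbf Z_n$, which is sufficient. We have $G^{-1}\le M$ (see (20)), with equality for uniform $h$.

As in BZ, $m=m(n)$ is to satisfy
$$m/n^{1/(2a)}\to\infty,\qquad m=O(n^{1-\varepsilon})\ \text{ for some }\varepsilon>0.\tag{3}$$
The first condition says exactly that $\sup_{\mathscr F}n\|f-P_mf\|^2\to0$.

## 3 Asymptotic sufficiency

### 3.1 Definition and notation

Write $\mathbf O_n\rightsquigarrow\mathbf O_n'$ if there are randomized maps, not depending on $f$, such that the total variation distance between the image of $\mathbf O_n$ and $\mathbf O_n'$ tends to $0$ uniformly over $\mathscr F\times\mathscr H_\gamma$. The relation is *design-free* if the maps do not depend on $h$ either.

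Put $L=\log n$ and $D=n^{1/(2a+1)}$, so that $\sqrt nD^{-a}=\sqrt D$. Constants $C,c>0$ do not depend on $n,f,h$, and $n$ is taken large. The notation $x\lesssim y$ means $x\le CL^Cy$. Matrix norms are operator norms unless marked HS, for Hilbert-Schmidt.

### 3.2 Two Gaussian inequalities

The Hellinger distance $\mathsf H$ dominates total variation, and $\mathsf H^2$ is subadditive over products. If $\Sigma_1\ge cI$, then
$$\mathsf H^2\big(\mathcal N(\mu_1,\Sigma_1),\mathcal N(\mu_2,\Sigma_2)\big)\le C\big(|\mu_1-\mu_2|^2+\|\Sigma_1-\Sigma_2\|_{HS}^2\big).\tag{4}$$

If $y\sim\mathcal N(\vartheta,I)$ and $\Psi$ has Lipschitz constant at most $1/2$, then
$$\mathsf H^2\big(y+\Psi(y),\,y\big)\le E\big(|\Psi(y)|^2+\|\nabla\Psi(y)\|_{HS}^2\big).\tag{5}$$
Indeed, a change of variables and Gaussian integration by parts give the Kullback-Leibler divergence as
$$E\big[\tfrac12|\Psi|^2+\operatorname{tr}\nabla\Psi-\log\det(I+\nabla\Psi)\big].$$
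This bounds $\mathsf H^2$, and the series for the logarithm yields (5).

### 3.3 Localization

Let $\mathscr G_n=\{g:\|g\|_{(a)}^2\le4B,\ \|g\|\le LD^{-a}\}$.

**Lemma 3.1** *Assume (3). To prove a relation $\rightsquigarrow$ between two of $\mathbf R_n$, $\mathbf Z_n^{(m)}$ and $\mathbf Z_n^{[m]}$, it suffices to prove it over $\mathscr G_n$ in place of $\mathscr F$, for sample sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. If the source is $\mathbf R_n$ and the maps over $\mathscr G_n$ are design-free, then so is the resulting map.*

Halving the sample size affects only constants below, so we continue to call it $n$.

## 4 Construction

Assume (3), and let the regression function be $g\in\mathscr G_n$. Fix $0<\eta<\varepsilon/4$ so small that $D^{1/2-a}\le n^{-2\eta}$. Take $\mathcal P$ from (B2) with $q>\max(a,3/\eta)$. Define the finest level $\ell$ by $n^\eta m\le J_\ell<2^dn^\eta m$. Then
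$$\|v-\Pi_\ell v\|\le Cn^{-3}\|v\|\quad(v\in S_m),\qquad\|v-\Pi_jv\|\le CJ_j^{-a}\|v\|_{(a)}\quad(\text{all }v).\tag{6}$$
The second bound follows by applying (B2) to dyadic blocks of coefficients.

### 4.1 Local spaces

For a dyadic cube $Q$ define
$$V_Q^0\subset V_Q^1\subset V_Q\subset E_Q$$
as follows. The space $V_Q^0$ is $\mathcal P$ rescaled to $Q$. The spaces $V_Q^1$ and $V_Q$ are spanned by the products of $V_Q^0$ with polynomials of degree at most $\gamma$ and $2\gamma$, respectively. The space $E_Q$ is the sum of the $V_{Q'}$ over the children $Q'$ of $Q$.

Let $V_j$ be the sum of the $V_Q$ over the cubes of level $j$, that is, of side $2^{-j}$. Then $V_{j+1}$ is the sum of the $E_Q$ over the same cubes. To start the recursion we add one "cube" of level $-1$, with $E_Q=V_0$ and $V_Q^0=V_Q^1=V_Q=\{0\}$. Set $J_{-1}=1$ and $\Pi_{-1}=0$.

Choose a Lebesgue-orthonormal basis of $E_Q$ adapted to the four nested spaces, by rescaling one such basis on the unit cube. Its elements are bounded by $C\sqrt{J_j}$. Let $u=u_Q$ be its Gram matrix for $\langle\cdot,\cdot\rangle_h$. This matrix has fixed size and satisfies $\lambda^{-1}I\le u\le\lambda I$.

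Let $W_Q$ be the $h$-orthogonal complement of $V_Q$ in $E_Q$. The Gram-Schmidt process gives an $h$-orthonormal basis $\psi_Q$ of $W_Q$. In coordinates, $\psi_Q$ and all projections used below are smooth functions of $u$, the same for all cubes.

For $-1\le j<\ell$ put
$$t_j=L^2\sqrt{J_j/n},\qquad\sigma_j=n^\eta t_j,\qquad\nu_j=\min(\sqrt D,\sqrt nJ_j^{-a}).$$
Then $\max_j\sigma_j\to0$. Let $g^*=\Pi_\ell P_mg$. By (3) and (6),
$$\sqrt n\|g-g^*\|\to0,\qquad\sqrt n\|g^*-\Pi_jg^*\|\lesssim\nu_j,\qquad\sigma_j\nu_j\lesssim n^\eta D^{1/2-a}\le n^{-\eta}.\tag{7}$$

### 4.2 Empirical coefficients

Let $\hat\psi_Q$ be defined like $\psi_Q$, but for $\langle v,w\rangle_n=n^{-1}\sum v(X_i)w(X_i)$. For cubes of level less than $\ell$ define the vectors
$$\xi_Q=n^{-1/2}\sum_iY_i\hat\psi_Q(X_i),\qquad\mu_Q=\sqrt n\langle g^*,\psi_Q\rangle_h .$$
If some empirical Gram matrix is singular, set $\xi=0$.

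**Lemma 4.1** *Uniformly over $\mathscr G_n\times\mathscr H_0$, the law of $(X_1,\dots,X_n,\xi)$ is within $o(1)$ in total variation of $h^{\otimes n}\otimes\mathcal N(\mu,I)$. Conversely, a design-free map takes this product law to within $o(1)$ of the law of $\mathbf R_n$.*

From now on we work under the product law. The design points are then free to be used for simulation.

### 4.3 Gaussian variables with unknown mean and covariance

Divide the design points into $O(L)$ consecutive batches whose sizes are independent Poisson variables with mean $n/L^2$. With probability tending to one, fewer than $n$ points are needed. So we may treat the batches as independent Poisson processes.

Summing products of basis functions over a batch, and dividing by $n/L^2$, gives an unbiased estimate $\hat u$ of $u_Q$. Estimates from different batches, or for disjoint cubes, are independent. Bernstein's inequality gives, at level $j$,
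$$P(\|\hat u-u\|>t_j)\le Ce^{-cL^2}.\tag{8}$$
The same bound holds for the empirical Gram matrices of Section 4.2.

Let $T(\cdot)$ and $\Sigma(\cdot)$ be smooth matrix functions of fixed size, with $\Sigma$ positive definite. Given $x$, we wish to sample from $\mathcal N(T(u)x,\sigma_j^2\Sigma(u))$. Take estimates $\hat u_0,\dots,\hat u_r$ from fresh batches. Let $p(y;v)$ be the density of $\mathcal N\big((T(v)-T(\hat u_0))x/\sigma_j,\Sigma(v)\big)$, and put
$$\hat p(y)=\sum_{i=0}^r\frac1{i!}\,\partial_v^ip(y;\hat u_0)[\hat u_1-\hat u_0,\dots,\hat u_i-\hat u_0].$$
Draw $y$ from the normalized positive part of $\hat p$, and return $T(\hat u_0)x+\sigma_jy$.

**Lemma 4.2** *Let $r>3/\eta$ be fixed and $|x|\le CL$. Given $\hat u_0$ with $\|\hat u_0-u\|\le t_j$, the returned vector is within $Cn^{-3}$ in total variation of $\mathcal N(T(u)x,\sigma_j^2\Sigma(u))$. The bound depends on $T$ and $\Sigma$ only through bounds near $u$ on $\Sigma^{-1}$ and on derivatives of $T$ and $\Sigma$ of order at most $r+1$.*

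### 4.4 Reassembly

Fix a level $0\le k\le\ell$, and put $K=J_k$. We construct random functions $U_j\in V_j$, starting from $U_{-1}=0$. For $Q$ of level $j$ let
$$N=\begin{cases}E_Q,&j<k,\\ \{y\in E_Q:\int yv=0\text{ for all }v\in V_Q^1\},&j\ge k.\end{cases}$$
This space does not depend on $h$, and the increment on $Q$ will lie in it. Thus from level $k$ onward the moments against $V_Q^1$ are left untouched.

Let $P_N$, $P_W$, $P_V$ be the $h$-orthogonal projections in $E_Q$ on $N$, $W_Q$, $V_Q$, and let $P_{N^\perp}=I-P_N$. With $\beta=1-\sqrt{1-\sigma_j^2}\le\sigma_j^2$, define
$$T_1(u)=(1-\beta)P_NP_WP_{N^\perp}-\beta P_N,\qquad T_2(u)=(1-\beta)P_N\psi_Q .$$
Here $\psi_Q$ also denotes the map from coefficients to $W_Q$.

Write $z=U_j1_Q$ and $\xi=\xi_Q$. Let a bar denote clipping of each coordinate to $[-L,L]$. Set
$$U_{j+1}1_Q=z+T_2(\hat u_0)(\xi-\bar\xi)+\big[\,T_1(u)\bar z+T_2(u)\bar\xi+\sigma_j\zeta\,\big],\tag{9}$$
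where $\zeta$ is standard Gaussian on $N$ for $\langle\cdot,\cdot\rangle_h$. The bracket is generated by Lemma 4.2, with the same $\hat u_0$ and with fresh batches at each level. Hence the recursion is design-free.

## 5 Basic results, unknown design

### 5.1 Main theorems

The results are governed by
$$R_n=\sqrt D\,\min\big\{m/n,\ n^{-b/(1+b)}\big\}.$$
In all statements the basis and the parameter sets are those of Section 2. In particular $\alpha>d/2$ and $\lambda^{-1}\le h\le\lambda$.

**Theorem 5.1** *Let $\gamma>d/4$. Assume (3) and $R_n=O(n^{-\varepsilon})$. Then $\mathbf R_n\rightsquigarrow\mathbf Z_n^{(m)}$, design-free.*

**Theorem 5.2** *Let $\gamma\ge0$. Assume (3) and $\sqrt D\,m/n=O(n^{-\varepsilon})$. Then $\mathbf R_n\rightsquigarrow\mathbf Z_n^{[m]}$, design-free.*

Theorem 6.1 below shows that either conclusion forces $R_n\to0$. Together these results give the thresholds.

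**Corollary 5.3** *(a) Let $\gamma>d/4$. There is a sequence $m$ satisfying (3) with $\mathbf R_n\rightsquigarrow\mathbf Z_n^{(m)}$ design-free if and only if (2) holds.*

*(b) Let $0\le\gamma\le d/4$. There is a sequence $m$ satisfying (3) with $\mathbf R_n\rightsquigarrow\mathbf Z_n^{[m]}$ design-free if and only if $a>a_*$.*

**Proof:** The inequality $\frac1{4a+2}+\frac1{2a}<1$ is equivalent to $4a^2-a-1>0$, that is, to $a>a_*$. The inequality $\frac1{4a+2}<\frac b{1+b}$ is equivalent to $b(4a+1)>1$. For sufficiency take $m=\lceil n^{1/(2a)+\varepsilon}\rceil$ with $\varepsilon$ small.

If (2) fails, then (3) gives $R_n\ge1$ for large $n$, and Theorem 6.1 applies. Finally, (2) does fail when $b\le1/4$ and $a\le a_*$, since $a_*<3/4$. $\square$

**Remark 5.1:** Take $d=1$ and $\alpha=0.6$. Condition (1) asks for $\gamma>2.5$ and excludes wavelets. Within the range $\gamma>1/4$ of part (a), the exact requirement is $\gamma>5/17$. For $\alpha=0.65$, condition (1) asks for $\gamma>5/3$, while the weighted truncation needs no smoothness.

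**Remark 5.2:** Some change of truncation is unavoidable when $\gamma=0$. Take $f=0$ and the random densities (14) below. Keep $n$, $m$ and a small $\rho$ fixed, and let the number of cubes tend to infinity. The averaged density of the design equals $1$ unless two points share a cube, so the averaged law tends to the uniform one. But $M\to I\int(1+\rho w)^{-1}$, and this integral exceeds $1$. Hence no design-free map produces the plain truncation.

Both theorems rest on the following lemma.

**Lemma 5.4** *Let $k=\ell$, or let $b>1/4$ and $K\to\infty$. Uniformly over $\mathscr G_n\times\mathscr H_\gamma$, the law of $U_\ell$ is within $o(1)+\Delta_n$ in total variation of $\mathcal N(\sqrt ng^*,I)$ on $(V_\ell,\langle\cdot,\cdot\rangle_h)$, where*
$$\Delta_n\lesssim n^{2\eta}\sqrt D\,K/n+1_{\{k<\ell\}}\big(\sqrt DK^{-b}+K^{1/2-2b}\big).$$

**Proof:** Norms, projections and adjoints refer to $\langle\cdot,\cdot\rangle_h$. Call $U_j$ *ideal* if it is Gaussian on $V_j$ with identity covariance, has as its mean the projection of $\sqrt ng^*$, and is independent of the coefficients and batches not yet used. The initial $U_{-1}$ is ideal. We bound the error of one step from an ideal $U_j$. The errors of the $O(L)$ steps then add.

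Condition on the estimates $\hat u_0$ of level $j$. By (8) we may assume that all of them are within $t_j$ of their targets. By Lemma 4.2 we may take the brackets in (9) to be exact, at total cost $O(n^{-2})$. The cubes are independent, so we fix one.

The vector $y=z+\psi_Q\xi$ has law $\mathcal N(\vartheta,I)$ on $E_Q$, where $\vartheta$ is the projection of $\sqrt ng^*$ on $E_Q$. This is the law wanted for $U_{j+1}1_Q$. Let $\vartheta^\perp$ be the component of $\vartheta$ orthogonal to $V_Q^0$. Put
$$(\kappa_j,e_j)=(0,\sigma_j^2)\ \text{ for }j<k,\qquad\kappa_j=e_j=J_j^{-b}\ \text{ for }j\ge k .$$

*Geometry.* With $F=P_{N^\perp}P_W$, we claim that
$$\|F\|\le C\kappa_j,\qquad\beta|P_Nv|\le Ce_j|v|\quad(v\in V_Q^0).\tag{10}$$
This is clear for $j<k$. For $j\ge k$, each of $h$ and $1/h$ is uniformly within $C\kappa_j$ on $Q$ of a polynomial of degree at most $\gamma$.

Every $x\in N^\perp$ is the projection on $E_Q$ of $v/h$ for some $v\in V_Q^1$. Since $\langle x,v\rangle_h=\int v^2$, we have $|v|\le C|x|$. The function $v/h$ is within $C\kappa_j|v|$ of $V_Q$, so $|P_Wx|\le C\kappa_j|x|$. This proves the first bound.

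For $v\in V_Q^0$, $x\in N$ and the polynomial $\pi$ approximating $h$, we have $\langle x,v\rangle_h=\int xv(h-\pi)$, because $v\pi\in V_Q^1$. This proves the second bound.

*The linear part.* Let $A=I-F+P_NF'P_V$ and $\tilde A=(I-\beta P_N)A$. Since $Ay=z+P_N(\psi_Q\xi+F'z)$, the right side of (9) equals
$$\tilde Ay+\Psi(y)+\sigma_j\zeta,\qquad\Psi(y)=-T_1(u)(z-\bar z)-\big(T_2(u)-T_2(\hat u_0)\big)(\xi-\bar\xi).\tag{11}$$
Now $P_NF'P_V=F'-FF'-P_NF'F$. Hence $A=I+(F'-F)+O(\kappa_j^2)$. The middle term is antisymmetric, so $AA'=I+O(\kappa_j^2)$.

Since $(1-\beta)^2+\sigma_j^2=1$, the covariance of $\tilde Ay+\sigma_j\zeta$ is
$$\tilde A\tilde A'+\sigma_j^2P_N=I+O(\kappa_j^2).$$
By (10), $|\tilde A\vartheta-\vartheta|\le C(e_j|\vartheta|+\sigma_j^2|\vartheta^\perp|)$. Thus (4) gives
$$\mathsf H^2(\tilde Ay+\sigma_j\zeta,\,y)\le C\big(e_j^2|\vartheta|^2+\sigma_j^4|\vartheta^\perp|^2+\kappa_j^4\big).\tag{12}$$

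*Clipping.* A real Gaussian variable $x$ of bounded variance satisfies
$$E(x-\bar x)^2+P(|x|>L)\le C\big((Ex)^2+n^{-3}\big).$$
The coordinates of $z$ in $V_Q^0$ have means $O(|\vartheta|)$, and by (10) their coefficients in $\Psi$ are $O(e_j)$. The other coordinates of $z$, and those of $\xi$, have means $O(|\vartheta^\perp|)$ and coefficients $O(e_j+\sigma_j)$. Therefore
$$E\big(|\Psi|^2+\|\nabla\Psi\|_{HS}^2\big)\le C\big(e_j^2|\vartheta|^2+\sigma_j^2|\vartheta^\perp|^2+n^{-3}\big).\tag{13}$$
Also $\tilde A=I+o(1)$, and $\Psi$ has Lipschitz constant $o(1)$. Apply (5) to $\tilde A^{-1}\Psi$, multiply by $\tilde A$, and add $\sigma_j\zeta$. It follows that the right side of (13) also bounds the squared Hellinger distance between (11) and $\tilde Ay+\sigma_j\zeta$.

*Summation.* Over the cubes of level $j$ we have $\sum|\vartheta|^2\lesssim D$ and, by (7), $\sum|\vartheta^\perp|^2\lesssim\nu_j^2$. By (12) and (13), the error of the step is
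$$\lesssim e_j\sqrt D+\sigma_j\nu_j+\sqrt{J_j}\,\kappa_j^2+n^{-1}.$$
Sum over $j$ and use (7). $\square$

**Proof of Theorem 5.1:** By Lemma 3.1 it suffices to treat $g\in\mathscr G_n$. If $m\le n^{1/(1+b)}$, take $k=\ell$. Otherwise choose $k$ with $K\le n^{1/(1+b)}<2^dK$. In both cases
$$\Delta_n\lesssim n^{3\eta}R_n+1_{\{k<\ell\}}K^{1/2-2b},$$
and the right side tends to $0$ at a polynomial rate. So we may take $U_\ell$ to be ideal.

The output is $n^{-1/2}\int\Phi U_\ell$. It is Gaussian, and by (7) its mean is within $o(n^{-1/2})$ of the first $m$ coefficients of $g$. For $v\in S_m$,
$$\operatorname{Var}\int vU_\ell=\int\frac{v^2}h-\operatorname{dist}_h(v/h,V_\ell)^2 .$$
Approximate $v$ by $\Pi_\ell v$, and $1/h$ by a polynomial on each cube. This bounds the distance by $C(n^{-3}+J_\ell^{-b})\|v\|$.

So $n$ times the covariance of the output differs from $M$ by at most $C\sqrt m\,(n^{-6}+m^{-2b})$ in Hilbert-Schmidt norm. This tends to $0$ because $b>1/4$. Now apply (4). $\square$

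**Proof of Theorem 5.2:** Again let $g\in\mathscr G_n$. Take $k=\ell$. Then $\Delta_n\to0$, so we may take $U=U_\ell$ to be ideal. It remains to carry out an $h$-orthogonal projection without knowing $h$. We use a Langevin recursion with the averaging of Leimkuhler and Matthews (2013).

Work in Lebesgue-orthonormal coordinates on $V_\ell$. Let $\mathbf G$ be the block diagonal matrix whose blocks are the $u_Q$ of level $\ell-1$, so that $\operatorname{Cov}U=\mathbf G^{-1}$. Let $P$ be the Lebesgue projection on $\tilde S=\Pi_\ell S_m$, and let $\tilde G=P\mathbf GP$, regarded as an operator on $\tilde S$. Since $g^*\in\tilde S$,
$$U^*=\tilde G^{-1}P\mathbf GU\sim\mathcal N(\sqrt ng^*,\tilde G^{-1}).$$

With $\sigma=\sigma_{\ell-1}$, $\tau=1/\lambda$ and independent standard Gaussian vectors $\zeta_i$, put
$$x_0=PU,\qquad x_{i+1}=x_i-\tau P\big[\mathbf G(x_i-U)+\sigma\zeta_i\big].$$
Then
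$$x_{i+1}-U^*=(I-\tau\tilde G)(x_i-U^*)-\tau\sigma P\zeta_i,\qquad0\le I-\tau\tilde G\le(1-\lambda^{-2})I .$$
Hence $x_i-U$ is a centered Gaussian vector with uniformly bounded covariance. With probability tending to one, clipping its coordinates at $\pm L$ has no effect during $O(L)$ iterations. So Lemma 4.2, applied blockwise with $T(u)=u$, $\Sigma=I$ and fresh batches, simulates these iterations with total error $o(1)$.

The stationary version of $x_i-U^*$ is independent of $U$ and has covariance $\tau\sigma^2\tilde G^{-1}(2I-\tau\tilde G)^{-1}$. Averaging two consecutive terms multiplies this by $I-\tau\tilde G/2$, which gives $\frac12\tau\sigma^2\tilde G^{-1}$.

Let $i$ be a large multiple of $L$. Then $(x_i+x_{i+1})/2$ is Gaussian with mean $\sqrt ng^*$ and covariance $(1+\tau\sigma^2/2)\tilde G^{-1}+O(n^{-3})$. Output its coefficients in the basis $\Pi_\ell\varphi_1,\dots,\Pi_\ell\varphi_m$, divided by $\sqrt{n(1+\tau\sigma^2/2)}$.

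By (6), the covariance of the output is $(G^{-1}+O(n^{-3}))/n$. The error in its mean, multiplied by $\sqrt n$, is $\lesssim\sigma^2\sqrt D\lesssim n^{3\eta-\varepsilon}$. Apply (4). $\square$

### 5.2 The converse

The next result shows that the truncations lose no information about $f$, under an extra condition in the case of the plain one. As in BZ, the converse maps use $h$.

**Theorem 5.5** *Assume (3), and let $\gamma\ge0$.*

*(a) Each of $\mathbf R_n$, $\mathbf Z_n$ and $\mathbf Z_n^{[m]}$ stands in the relation $\rightsquigarrow$ to each of the others.*

*(b) $\mathbf Z_n^{(m)}$ may be added to this list if $h$ is restricted to densities that satisfy, with a fixed $C$,*
$$\|(I-P_m)(hv)\|\le C\big(m^{-1/4}\|v\|+m^{-a}\|v\|_{(a)}\big),\qquad v\in S_m .$$
*For $\gamma>d/4$ this holds for the sine-cosine basis when $h$ is $C^\gamma$ on the torus. For $d=1$ and $\gamma>1/4$ it also holds for the cosine and Haar bases, and for the other wavelet bases when $h(0)=h(1)$.*

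## 6 Necessity

**Theorem 6.1** *Let $\gamma\ge0$, and let $m(n)$ be any sequence. Let $\Sigma=\Sigma_n(h)$ satisfy $G^{-1}\le\Sigma\le M$. If $\mathbf R_n\rightsquigarrow\mathcal N(\theta^{(m)},\Sigma/n)$ design-free, then $R_n\to0$.*

Given regression data, $f$ and $h$ are independent under the posterior from a product prior. In the location problem, oscillations of $h$ correlate the noise at low and high frequencies, and this makes $f$ and $h$ dependent. We construct a statistic that detects the dependence.

**Proof:** Suppose that $R_n\ge r_0>0$ along a subsequence, and that a design-free map exists. Round $D$ down to an integer. Notation introduced in this proof is local to it.

*Step 1: the prior.* Divide $[0,1]^d$ into $K\sim\eta n/\sqrt D$ equal cubes $Q_k$, where $\eta>0$ is a small constant. Put $\rho=K/n$. Then $\rho\sqrt D\to\eta$ and $K/D\to\infty$. From $R_n\ge r_0$ we obtain
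$$\limsup K/m\le\eta/r_0,\qquad\limsup\rho K^b\le(\eta/r_0)^{1+b}.$$

Fix a smooth $w\ne0$ with compact support in $(0,1)^d$, with $|w|\le1$ and $\int w=0$. Let $w_k$ be its copy on $Q_k$, of the same height. Let $s_1,\dots,s_K$ be independent random signs. Let $\vartheta\sim\mathcal N(0,\tau^2I_D)$ be independent of them, with $\tau^2=B/2$. Define
$$h=1+\rho\delta,\qquad\delta=\sum s_kw_k,\qquad f=n^{-1/2}\sum_{i\le D}\vartheta_i\varphi_i.\tag{14}$$
For small $\eta$ we have $h\in\mathscr H_\gamma$. Since $\|f\|_{(a)}^2\le|\vartheta|^2/D$, we also have $P(f\in\mathscr F)\to1$.

Let $P_0$ be the joint law of $(\vartheta,s,z)$ when $z/\sqrt n$ is drawn from the target. Let $P_1$ be the joint law when $z/\sqrt n$ is the output of the map. By assumption, $\|P_0-P_1\|_{TV}\to0$.

*Step 2: the statistic.* Regard functions as multiplication operators. Define the $D\times m$ matrices
$$N_k=P_Dw_k(P_m-P_D),\qquad N=\sum s_kN_k .$$
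Let $A=A(z)$ have columns $N_1z,\dots,N_Kz$, so that $As=Nz$. Clearly $\|N\|\le1$. By (B1), $\|P_D1_{Q_k}\|_{HS}^2\le CD/K$. As the $w_k$ have disjoint supports,
$$\Big\|\sum x_kN_k\Big\|_{HS}^2\le\frac{CD}K|x|^2,\qquad\|A(z)\|_{HS}^2\le\frac{CD}K|z|^2,\qquad\sum N_kN_k'\le I_D.\tag{15}$$
By the first bound, the $K\times K$ matrix $(\operatorname{tr}N_kN_l')$ has norm at most $CD/K$. Hence $\operatorname{Var}\|N\|_{HS}^2\le CD^2/K$.

Let $\Gamma=E\|N\|_{HS}^2=\sum\|N_k\|_{HS}^2\le D$. We claim that $\Gamma\ge c_0D$ for some $c_0>0$. Indeed,
$$\Gamma=E\sum_{i\le D}\Big(\|\delta\varphi_i\|^2-\|(I-P_m)(\delta\varphi_i)\|^2-\|P_D(\delta\varphi_i)\|^2\Big).$$
By (B3), each $\varphi_i$ with $i\le D$ is within $o(1)$ in $L_2$ of the step function of its averages over the $Q_k$. So the first term tends to $\|w\|^2$, uniformly in $i$. Again by (B3), the second term is at most $C(K/m)^{2/d}+o(1)$. The third terms have expected sum $\sum_k\|P_Dw_kP_D\|_{HS}^2\le CD^2/K=o(D)$. The claim follows for small $\eta$, which we now fix.

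Let $v=\tau^2/(1+\tau^2)$, and let $0<\beta\le1$. Constants below do not depend on $\beta$. Define
$$T=|\vartheta-vP_Dz-\beta As|^2-\beta^2\|A\|_{HS}^2-vD,$$
$$\mathcal A=\Big\{z:\ \|AA'\|_{HS}^2\le C_1D,\ \ \sum_k|N_kz|^4\le C_1D^2/K\Big\}.$$

*Step 3: behavior under $P_0$.* Here $z=(\vartheta,0)+\zeta$. Given $s$, the vector $\zeta$ is $\mathcal N(0,\Sigma)$ and is independent of $\vartheta$. Both $G^{-1}$ and $M$, and therefore $\Sigma$, equal $I-\rho P_m\delta P_m+O(\rho^2)$.

We have $A(z)=A(\zeta)$, and the vector in the first term of $T$ is $(1-v)\vartheta-(vP_D+\beta N)\zeta$. Use the identities
$$(1-v)^2\tau^2+v^2=v,\qquad P_DN'=0,\qquad P_D\delta N'=NN',$$
together with $\rho^2D=O(1)$. They give
$$E_0(T\mid s)=\beta^2(\|N\|_{HS}^2-\Gamma)-\rho v^2\operatorname{tr}(P_D\delta P_D)-2v\beta\rho\|N\|_{HS}^2+O(\beta^2\rho D+1).$$
The first two terms have mean zero. The first has variance $o(D)$, and the others are $O(\sqrt D)$. The variance formula for Gaussian quadratic forms, with (15), gives $\operatorname{Var}_0(T\mid s)\le CD$. Hence
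$$E_0T\le-(2vc_0\beta-C\beta^2)\rho D+O(1),\qquad E_0T^2\le CD.\tag{16}$$

Next, by (15),
$$E_0(\|AA'\|_{HS}^2\mid s)=\sum_{k,l}E_0\big((\zeta'N_k'N_l\zeta)^2\mid s\big)\le\sum_{k,l}(\operatorname{tr}N_l\Sigma N_k')^2+C\Big\|\sum_kN_kN_k'\Big\|_{HS}^2\le CD,$$
and $E_0(\sum|N_k\zeta|^4\mid s)\le CD^2/K$.

The fourth roots of the two quantities defining $\mathcal A$ are seminorms in $\zeta$, bounded by $\|A(\zeta)\|_{HS}$. By (15) and the Gaussian Poincaré inequality, their conditional variances are at most $CD/K$. This is negligible compared with both $\sqrt D$ and $D/\sqrt K$. So $P_0(\mathcal A)\to1$ for a suitable constant $C_1$.

*Step 4: behavior under $P_1$.* Condition on the regression data and on $z$, and write $E_*$ for the conditional expectation. The map uses neither $f$ nor $h$, so the conditional law of $(\vartheta,s)$ is the posterior given the data.

The likelihood factorizes, so $\vartheta,s_1,\dots,s_K$ are conditionally independent. The vector $\vartheta$ is conditionally Gaussian with covariance $(\tau^{-2}I+\hat G)^{-1}$, where $\hat G$ is the empirical Gram matrix of $\varphi_1,\dots,\varphi_D$. Put $\hat s_k=E_*s_k$ and $y=E_*(\vartheta-vP_Dz-\beta As)$. Then
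$$E_*T=|y|^2+\big[\operatorname{tr}(\tau^{-2}I+\hat G)^{-1}-vD\big]-\beta^2\sum_k\hat s_k^2|N_kz|^2.\tag{17}$$

By convexity, the bracket is at least $-v^2\operatorname{tr}(\hat G-I)$. By (B1), $\operatorname{tr}(\hat G-I)$ has second moment at most $C(D^2/n+\rho^2D^2/K)=o(D)$.

Further, $|\hat s_k|$ is at most the absolute value of the log odds
$$\sum_i\log\frac{1+\rho w_k(X_i)}{1-\rho w_k(X_i)}.$$
Given $s$, the summands are independent and bounded by $C\rho$. They have mean $O(\rho^2/K)$ and are nonzero with probability at most $1/K$. Since $n\rho^2/K=\rho$, we get $E\hat s_k^4\le C\rho^2$.

Apply the Cauchy-Schwarz inequality to the last sum in (17). On $\mathcal A$ we obtain
$$E_*T\ge|y|^2-\Delta,\qquad\text{where }\Delta\ge0\text{ and }E\Delta\le C\beta^2\rho D+o(\sqrt D).\tag{18}$$

The vector $\vartheta-vP_Dz-\beta As-y$ is a linear image of independent centered variables with bounded fourth moments. On $\mathcal A$, the matrix $O$ of this linear map satisfies $\|OO'\|\le\|OO'\|_{HS}\le C\sqrt D$. Consequently, on $\mathcal A$,
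$$\operatorname{Var}_*T\le C_2\big(D+\sqrt D\,|y|^2\big).\tag{19}$$

*Step 5: comparison.* Let $\chi$ denote clipping to $[-\Lambda,\Lambda]$, where $\Lambda\ge\max(2,4C_2)$. Put $x=|y|^2/\sqrt D$ and $\Xi=(T-E_*T)/\sqrt D$. By (19), $E_*\Xi^2\le C_2(1+x)$ on $\mathcal A$. We use the inequality $(t-t_0)_+\le t^2/(4t_0)$, valid for $t_0>0$.

If $x\le\Lambda/2$, then
$$E_*\chi(x+\Xi)\ge x-E_*(\Xi-\Lambda/2)_+\ge-C_2/\Lambda .$$
If $x>\Lambda/2$, then
$$E_*\chi(x+\Xi)\ge\Lambda/4-E_*(-\Xi-x/2)_+\ge\Lambda/4-C_2\ge0 .$$

Since $\chi$ is nondecreasing and 1-Lipschitz, (18) gives
$$E_1\big[\chi(T/\sqrt D)1_{\mathcal A}\big]\ge-C_2/\Lambda-C\beta^2\eta-o(1).$$
On the other hand, $\chi(t)\le t+t^2/\Lambda$. So (16) and $P_0(\mathcal A)\to1$ give
$$E_0\big[\chi(T/\sqrt D)1_{\mathcal A}\big]\le-(2vc_0\beta-C\beta^2)\eta+C/\Lambda+o(1).$$
Choose $\beta$ small and then $\Lambda$ large. The expectations of this bounded function then stay a positive distance apart. This contradicts $\|P_0-P_1\|_{TV}\to0$. $\square$

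## 7 Proofs

**Proof of Lemma 2.1:** Property (B1) follows from uniform boundedness in the Fourier case. For wavelets it follows from boundedness and compact support of the generators.

For (B2) in the Fourier case, let $\mathcal P$ consist of the polynomials of degree less than an integer $r\ge qd$. Derivatives of order $r$ of $v\in S_J$ have norm at most $CJ^{r/d}\|v\|$. Polynomial approximation on each cube then gives $\|v-\Pi_jv\|\le C(J/J_j)^{r/d}\|v\|$. For wavelets, let $\mathcal P$ be spanned by the restrictions to the unit cube of the integer translates of the tensor father wavelet. The two-scale relation makes $\mathcal P$ refinable, and $\Pi_jv=v$ when $J\le J_j$. In both cases (B2) is trivial for $J>J_j$.

The first part of (B3) follows by scaling. The exponent is the smaller of $1/2$ and the Hölder exponent of the wavelet, and is $1/2$ for the Haar and Fourier bases. In the Fourier case the second part is Jackson's inequality for the periodic or even extension. For wavelets it holds because the kernel of $P_{J_j}$ reproduces constants, is bounded by $CJ_j$, and vanishes at periodic distance greater than $C2^{-j}$ from the diagonal. $\square$

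**Proof of Lemma 3.1:** In each of the three experiments there is an estimator, not using $h$, whose $L_2$ error is uniformly $O_P(D^{-a})$. In the Gaussian experiments, keep the first $\lfloor D\rfloor$ coordinates. In the regression, use least squares on $V_j$ with $J_j\asymp D$. By (8) the empirical and $L_2$ norms are comparable on $V_j$ with probability tending to one, and (6) bounds the bias. Project the estimator on the closed convex set $\mathscr F$ and call the result $\hat f$. Then $P(f-\hat f\in\mathscr G_n)\to1$ uniformly.

Split the source into independent observations $\mathbf O_1,\mathbf O_2$ with sample sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a Gaussian source this is done by adding and subtracting suitable multiples of an independent Gaussian vector, which uses $h$. For the regression it does not use $h$.

Compute $\hat f$ from $\mathbf O_1$. Subtract it from the signal in $\mathbf O_2$, apply the map for $\mathscr G_n$, and add it back. Call the result $\mathbf O_2'$. Up to $o(1)$ in total variation, $\mathbf O_2'$ has the target law and is independent of $\mathbf O_1$.

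Now compute a pilot from $\mathbf O_2'$ and transform $\mathbf O_1$ in the same way. Up to $o(1)$, this gives two independent target observations. Join them by concatenation, or by averaging with weights proportional to the sample sizes. $\square$

**Proof of Lemma 4.1:** Replacing $g$ by $g^*$ costs Kullback-Leibler divergence at most $\lambda n\|g-g^*\|^2/2\to0$. By (8) we may assume that every empirical Gram matrix of level $j$ is within $t_j$ of $u_Q$. Then
$$|\langle v,w\rangle_n-\langle v,w\rangle_h|\le t_j\|v\|\|w\|\quad(v,w\in V_{j+1}),\qquad\|\hat\psi_Q-\psi_Q\|\le Ct_j .$$
The $\hat\psi_Q$ together form an empirically orthonormal basis of $V_\ell$. So, given the design, $\xi\sim\mathcal N(\hat\mu,I)$ with $\hat\mu_Q=\sqrt n\langle g^*,\hat\psi_Q\rangle_n$.

Write $g^*=\sum_{i=-1}^{\ell-1}g_i$, where $g_i=(\Pi_{i+1}-\Pi_i)g^*\in V_{i+1}$. By (7), $\sqrt n\|g_i\|\lesssim\nu_i$. Let $Q$ have level $j$. The terms with $i<j$ lie in $V_j$, and so contribute to neither $\mu_Q$ nor $\hat\mu_Q$. For $i\ge j$, both $g_i1_Q$ and $\hat\psi_Q$ lie in $V_{i+1}$. Hence
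$$|\hat\mu_Q-\mu_Q|\le C\sqrt n\sum_{i\ge j}t_i\|g_i1_Q\|.$$
Summing squares over cubes and levels gives $|\hat\mu-\mu|\lesssim\max_it_i\nu_i\lesssim n^{-2\eta}$. The first assertion follows from (4).

For the second assertion, put
$$Y_i=n^{-1/2}\sum_Q\xi_Q'\hat\psi_Q(X_i)+\epsilon_i^\perp .$$
Here $\epsilon^\perp$ is standard Gaussian on the orthogonal complement in $\mathbb R^n$ of $\{(v(X_i))_i:v\in V_\ell\}$. Since $g^*\in V_\ell$, this recovers the conditional law of the responses exactly when $\xi\sim\mathcal N(\hat\mu,I)$. $\square$

**Proof of Lemma 4.2:** For $\|v-\hat u_0\|\le t_j$, the mean of $p(\cdot;v)$ is $O(Ln^{-\eta})$, and its derivatives in $v$ are $O(L/\sigma_j)$. Differentiating the Gaussian density gives
$$\|\partial_v^ip(y;v)\|\le C(L/\sigma_j)^i(1+|y|)^{2i}p(y;v),\qquad i\le r+1 .$$

The estimates $\hat u_1,\dots,\hat u_r$ are independent and unbiased. So $E\hat p$ is the Taylor polynomial of order $r$ of $p(\cdot;u)$ about $\hat u_0$. Therefore
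$$\|E\hat p-p(\cdot;u)\|_1\le C(Ln^{-\eta})^{r+1}\le Cn^{-3}.$$

Since $\int\hat p=1$, the normalized positive part of $\hat p$ is within $2\int\hat p_-$ of $\hat p$ in $L_1$. It remains to bound $E\int\hat p_-$.

If $\|\hat u_i-\hat u_0\|\le2t_j$ for all $i$, then
$$|\hat p(y)-p(y;\hat u_0)|\le CLn^{-\eta}(1+|y|)^{2r}p(y;\hat u_0).$$
In that case $\hat p(y)\ge0$ for $|y|\le L$, and $\int\hat p_-\le Ce^{-cL^2}$. By (8), the opposite event has probability at most $Ce^{-cL^2}$. Also $E\|\hat p\|_1^2\le n^C$. The Cauchy-Schwarz inequality now gives $E\int\hat p_-=O(n^{-3})$. $\square$

**Proof of Theorem 5.5:** (a) By (3), replacing $f$ by $P_mf$ changes the law of $\mathbf Z_n$ by $o(1)$. For $f\in S_m$, the statistic $G^{-1}\int\Phi h\,dZ$ is sufficient and has the law of $\mathbf Z_n^{[m]}$. This gives both relations between $\mathbf Z_n$ and $\mathbf Z_n^{[m]}$, over $\mathscr F$ and also over $\mathscr G_n$.

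Over $\mathscr G_n$ we may likewise replace $g$ by $g^*\in V_\ell$. The variables $\sqrt n\int\psi_Qh\,dZ$ are then sufficient and have law $\mathcal N(\mu,I)$. Design points can be drawn from $h$ or discarded. So Lemma 4.1 gives both relations between $\mathbf R_n$ and $\mathbf Z_n^{[m]}$ over $\mathscr G_n$. Lemma 3.1 extends them to $\mathscr F$.

(b) Since $\mathbf Z_n^{(m)}$ is a part of $\mathbf Z_n$, it suffices to prove $\mathbf Z_n^{(m)}\rightsquigarrow\mathbf Z_n^{[m]}$ over $\mathscr G_n$. Identify $v\in S_m$ with its coefficient vector. Projecting $hv$ on $S_m$ in $L_2(1/h)$ gives
$$v'(G-M^{-1})v=\operatorname{dist}_{1/h}(hv,S_m)^2.\tag{20}$$
By the hypothesis, $G\le M^{-1}+2\Omega$, where $\Omega=C\operatorname{diag}\big(m^{-1/2}+(i/m)^{2a}\big)$. Hence $|G^{1/2}v|\le|(M^{-1/2}+M^{1/2}\Omega)v|$ for all $v$. So there is a contraction $T$ with
$$G^{1/2}=T(M^{-1/2}+M^{1/2}\Omega).$$

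Add independent $\mathcal N(0,I-TT')$ noise to $\sqrt n\,TM^{-1/2}\mathbf Z_n^{(m)}$. The result has covariance $I$. Its mean differs from $\sqrt n\,G^{1/2}\theta^{(m)}$ by at most
$$C\sqrt n\,|\Omega\theta^{(m)}|\le C\big(L\sqrt{D/m}+\sqrt n\,m^{-a}\big)\to0 .$$
Multiply by $(nG)^{-1/2}$ to obtain the required map.

It remains to check the hypothesis in the stated cases. In the Fourier cases, $S_m$ contains all frequencies up to some $r\asymp m^{1/d}$. The part of $v$ with frequencies above $r/2$ has norm at most $Cm^{-a}\|v\|_{(a)}$. By Jackson's theorem, $h$ is uniformly within $Cm^{-1/4}$ of a trigonometric (or cosine) polynomial with frequencies at most $r/2$. The product of the two low frequency parts lies in $S_m$, which gives the bound.

For wavelets with $d=1$, take $2^j\le m<2^{j+1}$. Then $\|v-P_{2^j}v\|\le Cm^{-a}\|v\|_{(a)}$. By the kernel bounds in the proof of Lemma 2.1, the commutator of $h$ and $P_{2^j}$ has norm at most $C2^{-j/4}$. These two estimates give the bound. $\square$

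## References

[1] Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246-262.

[2] Brown, L.D., Cai, T.T., Low, M.G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Ann. Statist.* **30**, 688-707.

[3] Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384-2398.

[4] Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26**, 279-287.

[5] Brown, L.D. and Zhao, L.H. Direct asymptotic equivalence of nonparametric regression and the infinite dimensional location problem. Manuscript, University of Pennsylvania.

[6] Carter, A.V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. *Ann. Statist.* **35**, 1644-1673.

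[7] Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

[8] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

[9] Kroll, M. (2025). Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise. arXiv:2508.21656.

[10] Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express* **2013**, 34-56.

[11] Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[12] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399-2430.

[13] Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1**, 101-170.

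[14] Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36**, 1957-1982.
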